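# THE MEMORY AND THE TIME NEEDED TO MANIPULATE A MIXED INSPECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2001) proved that when a calibration test is drawn from a known distribution, some deterministic forecast passes it almost surely at every sequence of states. This paper asks how economical that forecast can be, and gives two examples. In the first, the number of the inspector's memory states grows as slowly as one wishes, yet a deterministic manipulator must tell apart a constant fraction of all histories. This bound is optimal up to the constant. In the second, the inspector runs in polynomial time, and a deterministic polynomial-time manipulator exists if and only if promise-P equals promise-BPP. Both lower bounds apply even to a forecaster who only wants to improve on the guarantee of the constant uniform forecast.

## 1. Introduction

A calibration test selects periods and events on the basis of the history, and asks whether the selected events occurred as often as they were predicted. Lehrer (2001) allowed the inspector to choose the test at random and showed that this does not expose an ignorant forecaster. Against any such *mixed* test there is a deterministic forecast that passes with probability one, whatever states are realized. Manipulability was later established, with randomized forecasts, for much wider classes of tests (Sandroni (2003), Shmaya (2008), Olszewski and Sandroni (2009)).

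Lehrer's forecast consults the entire history and integrates over all the tests that might have been chosen. A single pure test, by contrast, can be passed by running it and keeping one additional bit. We show that the difference is inherent in mixing.

The first result concerns memory. With $m$ states of nature there are $m^n$ histories of length $n$. We construct a mixture of tests whose memory grows arbitrarily slowly, against which every deterministic manipulator needs at least $cm^n$ memory states at every date $n$, for some $c>0$. Over the whole infinite play he can save only a bounded number of bits.

The second result concerns time. The statement that every polynomial-time mixed test is manipulable in deterministic polynomial time turns out to be equivalent to promise-P = promise-BPP, the central conjecture on derandomization. One explicit test carries the whole difficulty. It is active on publicly known dates, which can number at least $n^{1-\varepsilon}$ of the first $n$, for large $n$. Exhibiting an efficient deterministic manipulator for it would prove circuit lower bounds that are currently out of reach.

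Neither result depends on demanding a vanishing error. The constant uniform forecast guarantees an error of at most $1-1/m$, and the full cost is incurred as soon as the forecaster wants to do better at every sequence.

The closest earlier lower bounds are those of Fortnow and Vohra (2009) and Hu and Shmaya (2013). They design tests whose manipulation is, respectively, computationally hard and non-computable. These are general tests, which may process the forecasts in any computable way, whereas Lehrer's tests merely average the errors. Indeed, hardness against randomized algorithms is impossible for efficient tests of Lehrer's kind (Section 8.1). To our knowledge, neither the memory nor the time needed to manipulate them has been determined before.

In complexity theory, Goldreich (2011) and Li, Pyne and Tell (2024) characterize derandomization through generators and predictors. The usual passage from a distinguisher to a predictor (Yao (1982)) yields an advantage that tends to zero, which an asymptotic calibration test does not notice. Our inspector has to be right in almost every period of a long stretch.

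## 2. Forecasts, Checking Rules and Their Costs

Fix $\Omega=\{0,\dots,m-1\}$, where $m\ge2$, and put $\theta=1-1/m$. A *history* is a finite word $h$ over $\Omega$, of length $|h|$. The first $n$ states of $\omega\in\Omega^\infty$ form the history $\omega^n$.

A *forecast* $\mu$ assigns to each history $h$ a distribution $\mu(\cdot|h)$ over $\Omega$. A *checking rule* $D$ assigns to each history two events $C(h)\subseteq U(h)\subseteq\Omega$. A *mixed rule* is a Borel distribution $\lambda$ over checking rules.

Suppose that in some period the rule chooses $(C,U)$, the prediction is $p$ and the state is $a$. The rule is *active* if $a\in U$, and the *error* of the period is

$$g=\mathbf 1_{a\in U}\big(p(U)\mathbf 1_{a\in C}-p(C)\big)\in[-1,1].$$

Let $S(D,h)$ be the sum of the errors of $\mu$ along $h$, and let $T(D,h)$ be the number of active periods. Put $f=S/T$, with $0/0=0$. The forecast *passes* $D$ at $\omega$ if $T(D,\omega^n)$ is bounded or $f(D,\omega^n)\to0$. These are the notions of Lehrer (2001).

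**Definition.** The forecast $\mu$ *manipulates* $\lambda$ if, at every $\omega$, it passes $\lambda$-almost every rule. It *weakly manipulates* $\lambda$ if, at every $\omega$, there is positive $\lambda$-probability that $T(D,\omega^n)$ is bounded or $\limsup_n|f(D,\omega^n)|<\theta$.

Lehrer's theorem says that every mixed rule is manipulated by some forecast.

**Remark 1.** Under the uniform prediction $|g|\le\theta$, for any $C$, $U$ and $a$. Weak manipulation thus asks for any strict improvement on a bound that costs nothing.

We measure memory by counting continuations, as Kalai and Stanford (1988) do for strategies.

**Definition.** Let $\sigma$ be a forecast or a checking rule. Its *continuation* after $h$ is the map $y\mapsto\sigma(hy)$. Denote by $N_n(\sigma)$ the number of distinct continuations after histories of length $n$.

Thus $N_n(\sigma)$ is the number of memory states needed at date $n$ by an automaton that implements $\sigma$ and knows the date. Clearly,

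$$N_0(\sigma)=1\quad\text{and}\quad N_{n+1}(\sigma)\le mN_n(\sigma).\tag{1}$$

**Definition.** A forecast is *efficient* if a deterministic algorithm approximates $\mu(\cdot|h)$ within $1/k$ in time polynomial in $|h|+k$. A mixed rule is *efficient* if it is the law of $D_r$, where $r$ is an infinite string of fair bits and one algorithm, reading $r$ from the left, computes $D_r(h)$ in time polynomial in $|h|$.

Pure rules provide the benchmark.

**Proposition 1.** *For every checking rule $D$ there is a forecast $\mu$ that passes $D$ at every $\omega$ and satisfies $N_n(\mu)\le2N_n(D)$ for all $n$. If $D$ is computable in polynomial time, then $\mu$ is efficient.*

**Proof.** We keep $S\in\{0,1\}$. If $C=\emptyset$ or $C=U$, the error is zero, and we predict state $0$. Otherwise we put probability one on the least element of $U\setminus C$ when $S=0$, and on the least element of $C$ when $S=1$. The error lies in $\{0,1\}$ in the first case and in $\{0,-1\}$ in the second. The continuation of $\mu$ is determined by $S$ and the continuation of $D$. ∎

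## 3. The Main Results

**Theorem 1.** *Let $b(n)\ge1$ tend to infinity, however slowly. There is a mixed rule $\lambda$, concentrated on rules with $N_n(D)\le b(n)$ for all $n$, with the following property. For every forecast $\mu$ that weakly manipulates $\lambda$ there is $c>0$ such that*

$$N_n(\mu)\ge c\,m^n\quad\text{for all }n.$$

Every forecast satisfies $N_n(\mu)\le m^n$, and Lehrer's forecast manipulates $\lambda$. The order of the bound is therefore exact.

Write prP = prBPP (promise-P equals promise-BPP) for the following assertion: a deterministic polynomial-time algorithm distinguishes Boolean circuits that accept at least $2/3$ of their inputs from those that accept at most $1/3$. It is standard that this is equivalent to approximating the acceptance probability of a circuit within $1/k$, deterministically, in time polynomial in $k$ and the size of the circuit (see Goldreich (2011)).

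**Theorem 2.** *For every rational $\varepsilon>0$ there is an efficient mixed rule $\lambda_\varepsilon$, whose rules are active exactly on the dates $\lfloor k^{1+\varepsilon}\rfloor$, $k=1,2,\dots$, such that the following are equivalent:*

*(a) every efficient mixed rule is manipulated by some efficient forecast;*

*(b) some efficient forecast weakly manipulates $\lambda_\varepsilon$;*

*(c) prP = prBPP.*

So there is no intermediate case. Either efficient forecasts achieve error zero against each efficient mixed rule, or each efficient forecast has a sequence at which its limit superior error against $\lambda_\varepsilon$ is almost surely at least $\theta$.

Assertion (c) implies P = BPP. By Impagliazzo, Kabanets and Wigderson (2002), it also implies that NEXP does not have polynomial-size circuits. This gives the following.

**Corollary 1.** *If an efficient forecast weakly manipulates $\lambda_\varepsilon$, then $\mathrm P=\mathrm{BPP}$ and $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

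## 4. The Principle of Locking

Weak manipulation is an asymptotic property, and we need a consequence of it that holds at finite histories. The argument is that of the locking sequences of Blum and Blum (1975).

A rule *bets on* $a$ if it chooses $(C,U)=(\{a\},\Omega)$, and it is *idle* if it chooses $(\emptyset,\emptyset)$. Fix $\mu$ and $\delta\in(0,1/2)$. A period is a *hit* if the rule bets on the state that is realized, and $\mu$ gave this state probability at most $1/m+\delta/2$. Some state always has probability at most $1/m$. As in Oakes (1985), nature will choose such unlikely states.

**Definition.** The rule $D$ *$\delta$-exposes* $\mu$ along a history if it has $W\ge1/\delta$ hits there, and $W'\le\delta W/4$ other active periods.

In this case $T\ge1/\delta$ and

$$f\ \ge\ \frac{(\theta-\delta/2)W-W'}{W+W'}\ \ge\ \theta-\frac\delta2-\frac{2W'}{W}\ \ge\ \theta-\delta.\tag{2}$$

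**Lemma 1.** *If $\mu$ weakly manipulates $\lambda$, then there are a history $h$ and $\delta\in(0,1/2)$ such that, along every history extending $h$, the $\lambda$-probability that $\mu$ is $\delta$-exposed is less than $1-\delta$.*

**Proof.** Suppose not, and let $\delta_j=2^{-j-1}$. Choose histories $h_1,h_2,\dots$, each extending the previous one, such that $\mu$ is $\delta_j$-exposed along $h_j$ with probability at least $1-\delta_j$. Since $|h_j|\ge1/\delta_j$, they determine a sequence $\omega$.

By the Borel–Cantelli lemma, almost every $D$ $\delta_j$-exposes $\mu$ along $h_j$ for all large $j$. By (2), almost every $D$ has $T(D,\omega^n)\to\infty$ and $\limsup f(D,\omega^n)\ge\theta$. This contradicts weak manipulation. ∎

## 5. An Illustration

Let $m=2$, and suppose that the forecaster has the same continuation after two histories $x_0$ and $x_1$. After one of them has occurred, nature spells out $x_0$ and then $x_1$. The inspector is to bet on $0$ if the true past was $x_0$, and on $1$ if it was $x_1$. He need not remember the past for this purpose. A few random parity checks identify it, with high probability, among two candidates.

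The forecaster makes the same prediction in both cases. If it gives state $z$ probability at most $1/2$, consider the play in which the past was $x_z$ and the next state is $z$. In this play the inspector scores a hit with high probability. With $m^\ell$ confused histories he scores $\ell$ hits in a row, and Lemma 1 rules this out for some *fixed* $\ell$.

The parity checks are the usual randomized test of equality (see Kushilevitz and Nisan (1997)). The task forced on the forecaster, naming one wrong candidate, is akin to the elimination problem of Ambainis et al. (2001).

## 6. The Proof of the Memory Bound

**Proof of Theorem 1.**

*The calendar.* Choose dates $1\le n_1<n_2<\cdots$ such that

$$n_{j+1}\ge n_j+2j+m^jn_j+j\qquad\text{and}\qquad b(n)\ge(2m)^{3j}\ \text{ for all }n\ge n_j.$$

*Stage $j$* consists of the periods $n_j+1,\dots,n_{j+1}$. It is divided, in this order, into:

- a *signal* of $2j$ periods;
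- $m^j$ *slots* of $n_j$ periods each, labelled by the words of $\Omega^j$;
- a *quiz* of $j$ periods;
- the remaining periods.

The signal *has value $\ell$* if its states form the word $1^\ell0^{2j-\ell}$, where $1\le\ell\le j$. Otherwise it is *off*.

*The mixed rule.* The inspector draws independent fair bits $r(i,t,a)$, for $i,t\ge1$ and $a\in\Omega$. For a word $x$, with $t$-th letter $x(t)$, let

$$\phi_i(x)=\sum_{n_i<t\le|x|}r\big(i,t,x(t)\big)\pmod 2.$$

The *fingerprint* of $x\in\Omega^{n_j}$ is $(\phi_i(x))_{i<j}$. A slot of stage $j$ *matches* if the word realized in it has the same fingerprint as $\omega^{n_j}$.

Suppose that the signal of stage $j$ has value $\ell$ and that some slot matches. Then, in the first $\ell$ periods of the quiz, the rule bets on the first $\ell$ letters of the label of the first matching slot. In all other periods and cases it is idle. Let $\lambda$ be the law of this rule.

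*The inspector's memory.* Fix $r$. Before date $n_1$ there is one continuation. At a date $n_j\le n<n_{j+1}$, the continuation is determined by:

- the $j$ bits $\phi_i(\omega^n)$, $i\le j$;
- the $j-1$ bits of the fingerprint of $\omega^{n_j}$;
- the $j-1$ partial sums for the current slot;
- the part of the signal read so far;
- the label of the first matching slot, if one has been found.

Hence $N_n(D)\le2^{3j-2}m^{2j}(m^j+1)\le(2m)^{3j}\le b(n)$.

*The forecaster's memory.* Let $\mu$ weakly manipulate $\lambda$, and take $h$ and $\delta$ from Lemma 1. Any extension of $h$ serves equally well, so assume that $|h|=n_{k_0}$. Fix integers $\ell$ and $k$ such that

$$\ell\ge4|h|/\delta,\qquad k\ge\max(k_0,\ell),\qquad m^\ell2^{-k}\le\delta.$$

Extend $h$ by zeros to a history $h^*$ of length $n_k$. For $j>k$, let $X_j$ be the set of extensions of $h^*$ of length $n_j$ in which the signals of stages $k,\dots,j-1$ are off. Along a member of $X_j$, every active period lies within $h$. Since $\sum_{i\ge1}i\,m^{-2i}\le4/9$,

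$$|X_j|\ge\tfrac12\,m^{n_j-n_k}.\tag{3}$$

Two distinct members $x,x'$ of $X_j$ differ at some date after $n_k$. Therefore $\phi_i(x)+\phi_i(x')$, $i\le k$, are independent fair bits modulo 2. The probability that $x$ and $x'$ have the same fingerprint is thus at most $2^{-k}$.

We claim that no continuation of $\mu$ is shared by $m^\ell$ members of $X_j$. Suppose that one is, and index these members as $x_w$, $w\in\Omega^\ell$. Let $y$ be the word that fills the signal and the slots of stage $j$ as follows. The signal has value $\ell$, and each slot whose label begins with $w$ contains $x_w$.

Define $z\in\Omega^\ell$ letter by letter: $z(t)$ is the first state of least probability under

$$\mu\big(\cdot\,\big|\,x_w\,y\,z(1)\cdots z(t-1)\big).$$

This does not depend on $w$, because all the $x_w$ have the same continuation.

Now consider the history $x_z\,y\,z$. With probability at least $1-m^\ell2^{-k}\ge1-\delta$, no $x_w$ with $w\ne z$ has the fingerprint of $x_z$. In this event the matching slots are exactly those whose labels begin with $z$. The rule then bets on $z$ and scores $\ell$ hits. It has at most $|h|\le\delta\ell/4$ further active periods, so it $\delta$-exposes $\mu$. This contradicts Lemma 1 and proves the claim.

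By (3) and the claim, $N_{n_j}(\mu)\ge c\,m^{n_j}$ for all $j>k$, where $c=\frac12m^{-n_k-\ell}$. By (1), the ratio $N_n(\mu)/m^n$ is non-increasing in $n$. It is therefore at least $c$ for every $n$. ∎

## 7. The Proof of the Equivalence with Derandomization

### 7.1 A Code

We use the concatenation of the Reed–Solomon and Hadamard codes. The idea of turning a slight correlation into a short list of candidates comes from Goldreich and Levin (1989) and Sudan, Trevisan and Vadhan (2001).

We rely on the following theorem of Guruswami and Sudan (1999). *Given a finite field $F$, a set $Y\subseteq F^2$ and an integer $1\le L<|F|$, one can list all polynomials of degree at most $L$ whose graphs contain more than $\sqrt{L|Y|}$ points of $Y$, deterministically and in time polynomial in $|F|$.*

Below, $E_\sigma$ denotes the average over $\sigma\in\Sigma$.

**Lemma 2.** *Let $L,d\ge1$ be integers and let $\eta=1/(20d)$. There are a set $\Sigma$ and functions $\chi_z:\Sigma\to\{0,1\}$, $z\in\Omega^L$, whose tables are computable in time polynomial in $L+d$, with the following property. Given a rational table $v:\Sigma\to[-1,1]$, one can compute in polynomial time a list, of size polynomial in $L+d$, that contains every $z$ with*

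$$\big|E_\sigma(-1)^{\chi_z(\sigma)}v(\sigma)\big|\ge\eta.\tag{4}$$

**Proof.** Let $q$ be the least power of $2$ greater than $\max(m,16L/\eta^4)$, and let $F$ be the field with $q$ elements. Identify $\Omega$ with a subset of $F$, and $F$ with a space of binary vectors, with inner product $\langle\cdot,\cdot\rangle$ modulo 2. Put $\Sigma=F^2$ and

$$P_z(\alpha)=\sum_{t=1}^Lz(t)\alpha^{t-1},\qquad\chi_z(\alpha,\beta)=\langle P_z(\alpha),\beta\rangle.$$

Given $v$, compute

$$\hat v(\alpha,\gamma)=\frac1q\sum_{\beta\in F}(-1)^{\langle\gamma,\beta\rangle}v(\alpha,\beta),\qquad Y=\{(\alpha,\gamma):|\hat v(\alpha,\gamma)|\ge\eta/2\}.$$

By Parseval's identity, $\sum_\gamma\hat v(\alpha,\gamma)^2\le1$ for each $\alpha$. Hence $|Y|\le4q/\eta^2$.

If (4) holds, the average of $|\hat v(\alpha,P_z(\alpha))|$ over $\alpha$ is at least $\eta$. The graph of $P_z$ then contains at least $\eta q/2$ points of $Y$. By the choice of $q$, we have $\eta q/2>\sqrt{L|Y|}$. The quoted theorem produces the list. ∎

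### 7.2 The Mixed Rule $\lambda_\varepsilon$

*Questions.* A *question* is the binary encoding $I$ of a tuple $(Q,1^L,z_1,\dots,z_{i-1})$. Here $Q$ is a Boolean circuit with $d$ inputs, $1\le i\le d$, and $z_1,\dots,z_{i-1}\in\Omega^L$. If the description of $Q$ has length $s\ge d$, we take $s\le|I|=O(sL)$.

For a binary word $y$ of length at most $d$, let $\pi(y)$ be the probability that $Q$ accepts a uniformly chosen input beginning with $y$. With $\Sigma$, $\chi$ and $\eta$ as in Lemma 2, put

$$y_\sigma=\chi_{z_1}(\sigma)\cdots\chi_{z_{i-1}}(\sigma),\qquad v_I(\sigma)=\tfrac12\big(\pi(y_\sigma0)-\pi(y_\sigma1)\big).$$

Call $z\in\Omega^L$ *biased for $I$* if

$$\big|E_\sigma(-1)^{\chi_z(\sigma)}v_I(\sigma)\big|\ge2\eta.$$

The inspector estimates $v_I$ by sampling inputs of $Q$, using the initial bits of his random string $r$. By Hoeffding's inequality, polynomially many samples give a table with values in $[-1,1]$ that is everywhere within $\eta$ of $v_I$, with probability at least $1-2^{-|I|}$. Applying Lemma 2 to this table, he obtains a list $\mathcal L(I,r)$. It is computed in time polynomial in $|I|$, and

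$$\Pr\nolimits_r\big[\mathcal L(I,r)\text{ contains every word biased for }I\big]\ge1-2^{-|I|}.\tag{5}$$

*The rule.* Call the dates $\lfloor k^{1+\varepsilon}\rfloor$ *inspection dates*, and all other dates *free*. On free dates the rule is idle.

On an inspection date it reads the word formed by the states of the past free dates. It checks whether this word ends with $I\,0\,1^{|I|}$ followed by zero or more zeros, for some question $I$. Reading from the right determines $I$ uniquely. If so, let $z'$ be the word realized on the inspection dates that came after the last $1$ of the block $1^{|I|}$.

If $|z'|<L$ and some members of $\mathcal L(I,r)$ begin with $z'$, the rule bets on the most common next letter among these members, breaking ties by the order of $\Omega$. In every other case it bets on $0$.

This defines an efficient mixed rule $\lambda_\varepsilon$, active exactly on the inspection dates. Its betting method is the halving algorithm (see Littlestone (1988)): each lost bet removes at least half of the members that were still consistent. Consequently, if the word realized on the $L$ inspection dates following a question belongs to the list, and the intervening free dates carry zeros, then at most $\log_2|\mathcal L(I,r)|$ of these $L$ bets are lost.

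### 7.3 From a Forecast to a Derandomization

**Proof that (b) implies (c).** Let $\mu$ be efficient and weakly manipulate $\lambda_\varepsilon$. Take $h$ and $\delta$ from Lemma 1, and fix an integer $u>1/\varepsilon$. These do not depend on the circuit to be examined, and the constants below may depend on them.

After any history we can find, in deterministic polynomial time, a state of $\mu$-probability at most $1/m+\delta/2$. It suffices to approximate the prediction within $\delta/4$ and take a smallest coordinate. Call the state so found *unlikely*.

Let $Q$ be a circuit with $d$ inputs and description length $s$, and put $L=s^u$. We compute $z_1,\dots,z_d\in\Omega^L$ in turn. Given $z_1,\dots,z_{i-1}$, let $I_i$ be the corresponding question, and build a history $h_i$ as follows.

1. Start afresh from $h$.
2. Write $I_i\,0\,1^{|I_i|}$ on the next free dates, putting $0$ on the inspection dates met on the way.
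3. Put $0$ on the subsequent free dates, and the unlikely state on each of the next $L$ inspection dates. Stop at the last of these.

Let $z_i$ be the word of unlikely states written in step 3.

The free dates have density one, so step 2 ends at a date $O(s^{1+u})$. The number of inspection dates up to that point is

$$A=O\big(s^{(1+u)/(1+\varepsilon)}\big)=o(L),$$

because $1+u<u(1+\varepsilon)$. Moreover, $|h_i|\le(A+L)^{1+\varepsilon}$. The whole computation is therefore deterministic and polynomial in $s$.

We claim that there is a constant $s_0$ such that, when $s\ge s_0$, no $z_i$ is biased for $I_i$. Suppose that $z_i$ is biased. By (5), it belongs to $\mathcal L(I_i,r)$ with probability at least $1-2^{-s}$. In this event the rule loses only $O(\log s)$ of its bets in step 3, and each bet it wins there is a hit.

Along $h_i$ the rule then has at least $L-O(\log s)$ hits, and at most $A+O(\log s)=o(L)$ other active periods. These bounds are uniform in $Q$ and $i$. For large $s$, the forecast is thus $\delta$-exposed along $h_i$ with probability at least $1-\delta$. This contradicts Lemma 1 and proves the claim.

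It remains to apply a hybrid argument. For $0\le i\le d$, let

$$\rho_i=E_\sigma\,\pi\big(\chi_{z_1}(\sigma)\cdots\chi_{z_i}(\sigma)\big).$$

Then $\rho_0$ is the acceptance probability of $Q$. The number $\rho_d$ can be computed exactly, by evaluating $Q$ on $|\Sigma|$ inputs. Since $\pi(y)$ is the average of $\pi(y0)$ and $\pi(y1)$,

$$\rho_i-\rho_{i-1}=E_\sigma(-1)^{\chi_{z_i}(\sigma)}v_{I_i}(\sigma).$$

By the claim, $|\rho_d-\rho_0|<2\eta d=1/10$ whenever $s\ge s_0$. Comparing $\rho_d$ with $1/2$ distinguishes $\rho_0\ge2/3$ from $\rho_0\le1/3$. The finitely many smaller circuits are handled by exhaustive evaluation. ∎

### 7.4 From a Derandomization to a Forecast

In this direction the construction is Lehrer's, with slightly different weights. We only have to verify that it tolerates numerical errors.

For a rule $D$ and a history $h$, define the anti-symmetric matrix

$$G_{D,h}(a,a')=\mathbf 1_{a,a'\in U(h)}\big(\mathbf 1_{a\in C(h)}-\mathbf 1_{a'\in C(h)}\big).$$

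The error of the prediction $p$ at the state $a$ is $(G_{D,h}\,p)(a)$. Let

$$M(h)=\int\frac{S(D,h)}{(T(D,h)+2)^2}\,G_{D,h}\,d\lambda(D).$$

This matrix is anti-symmetric, has entries in $[-1,1]$, and depends on $\mu$ only through the predictions made at proper prefixes of $h$.

**Lemma 3.** *Fix $\omega$. Suppose that every coordinate of $M(\omega^n)\mu(\cdot|\omega^n)$ is at most $e_n$, where $e_n\ge0$ and $\sum e_n<\infty$. Then $\mu$ passes $\lambda$-almost every rule at $\omega$.*

**Proof.** Write $S_n$ and $T_n$ for the values at $\omega^n$. Put $V_n=S_n^2/(T_n+1)^2$, $J_n=T_{n+1}-T_n$ and $g_n=S_{n+1}-S_n$. Then

$$V_{n+1}-V_n+\frac{J_nV_n}{T_n+2}\ \le\ \frac{2S_ng_n}{(T_n+2)^2}+\frac{J_n}{(T_n+2)^2}.$$

Indeed, if $J_n=0$ both sides vanish. If $J_n=1$, expand $(S_n+g_n)^2$ and use $g_n^2\le1$ and $\big(\frac{T_n+1}{T_n+2}\big)^2\le1-\frac1{T_n+2}$.

The integral of the first term on the right is at most $2e_n$. Summing over $n$ and integrating, we get

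$$\int\sum_n\frac{J_nV_n}{T_n+2}\,d\lambda\le2\sum_ne_n+1<\infty.$$

Consider a rule with $T_n\to\infty$ for which the integrand is finite. Let $s_k$ be the sum of the errors of its first $k$ active periods. Then $\sum_ks_k^2/(k+2)^3<\infty$ and $|s_{k+1}-s_k|\le1$.

Suppose that $|s_k|\ge2\gamma k$, where $0<\gamma\le1/2$ and $k\ge1$. Then $|s_l|\ge\gamma k$ for $k\le l\le(1+\gamma)k$, and these indices contribute at least $\gamma^3/64$ to the series. Since the series converges, this happens for only finitely many $k$. Hence $s_k/k\to0$. ∎

**Proof that (c) implies (a).** Let $\lambda$ be efficient. We define the forecast by induction on the length $n$ of the history $h$, so that its predictions are rational vectors with $O(\log(n+2))$ digits.

Given the predictions at the proper prefixes of $h$, each entry of $M(h)$ is the expectation of a polynomial-time function of polynomially many fair bits, with values in $[-1,1]$. Rescale this function to $[0,1]$ and compare it with a number formed from additional fair bits. This expresses the expectation, to any inverse-polynomial accuracy, through the acceptance probability of a polynomial-size circuit.

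By (c), we can therefore compute in polynomial time an anti-symmetric matrix $\tilde M$ whose entries are multiples of $(n+1)^{-2}$ and lie within $(n+1)^{-2}$ of those of $M(h)$.

An anti-symmetric zero-sum game has value zero, so the polytope of distributions $p$ with $\tilde Mp\le0$ is non-empty. Let $\mu(\cdot|h)$ be its lexicographically first vertex. Since $m$ is fixed, this vertex has $O(\log(n+2))$ digits and is found in polynomial time. Processing the prefixes of $h$ in order shows that $\mu$ is efficient. Lemma 3 applies at every $\omega$, with $e_n=(n+1)^{-2}$. ∎

Finally, (a) implies (b), because $\lambda_\varepsilon$ is efficient. This completes the proof of Theorem 2.

## 8. Concluding Remarks and Open Problems

### 8.1 Randomization Saves Time

Theorems 1 and 2, like Lehrer's theorem, concern deterministic forecasts. In Theorem 2 this is essential.

A forecaster with a random string of his own can estimate $M(h)$ in Section 7.4 by sampling, using a separate block of bits for each length $n$. Polynomially many samples make the probability of an inaccurate estimate at a given history at most $(2m)^{-n}$. Almost surely, then, only finitely many histories receive an inaccurate estimate, and at those we may take $e_n=1$. By Lemma 3, the resulting forecast manipulates $\lambda$ with probability one.

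### 8.2 Randomization Saves Little Memory

A simple spot check gives a weaker form of Theorem 1, with the same exponential rate along a subsequence, against random forecasts.

**Proposition 2.** *There is a mixed rule $\lambda$, concentrated on rules with $N_n(D)\le m$, with the following property. Let $\zeta$ be a distribution over forecasts that satisfy $N_n(\mu)\le B_n$ for all $n$. If at every $\omega$ the forecast passes with $\zeta\times\lambda$-probability one, then $\limsup B_n^{1/n}\ge m$.*

**Proof.** Divide time into consecutive pairs of blocks. Both blocks of the $j$-th pair have length $L_j$, where $L_1+\dots+L_{j-1}=o(L_j)$. In each pair the inspector picks a uniform position. He notes the state at that position of the first block, and bets on it at the same position of the second. Otherwise he is idle.

Let nature draw the first blocks uniformly and independently, and copy each into the second block of its pair. Every bet is then won, so every error is non-negative. Let $e_j$ be the expected error of the $j$-th bet. By Fubini's theorem and bounded convergence, $(e_1+\dots+e_j)/j\to0$. Hence $e_j\to0$ along a subsequence.

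Let $x$ be the first block of pair $j$, ending at date $n$. Guess $x(t)$ by drawing from the prediction at position $t$ of the second block. This guess uses only $\mu$, its continuation at date $n$, and $x(1),\dots,x(t-1)$. Its probability of being wrong, averaged over $t$, is $e_j$.

Given $\mu$, the block $x$ is uniform and the continuation takes at most $B_n$ values. The chain rule, Fano's inequality and the concavity of the binary entropy $H$ give

$$L_j\log m\le\log B_n+L_j\big(H(e_j)+e_j\log m\big).$$

Since $n/L_j\to1$, the assertion follows. ∎

We do not know whether the stronger conclusion of Theorem 1 can be obtained with a bounded function $b$.

### 8.3 Rules that Are Always Active

Replace $(\emptyset,\emptyset)$ by $(\emptyset,\Omega)$ in $\lambda_\varepsilon$. The sum $S$ is unchanged, and every period is now active. If $f=O(n^{-\varepsilon})$ for the modified rule, then $S=o(n^{1/(1+\varepsilon)})$, so the original rule is passed. Thus, for efficient mixed rules that are always active, efficient deterministic manipulation at any prescribed polynomial rate still implies prP = prBPP.

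Does the implication survive when the rules are always active and no rate is required? The proof above does not settle this, since it writes each question on dates that the test does not count.

## 9. References

Ambainis, A., H. Buhrman, W. Gasarch, B. Kalyanasundaram and L. Torenvliet (2001), "The Communication Complexity of Enumeration, Elimination, and Selection," *Journal of Computer and System Sciences*, **63**, 148–185.

Blum, L., and M. Blum (1975), "Toward a Mathematical Theory of Inductive Inference," *Information and Control*, **28**, 125–155.

Fortnow, L., and R. Vohra (2009), "The Complexity of Forecast Testing," *Econometrica*, **77**, 93–105.

Goldreich, O. (2011), "In a World of P=BPP," in *Studies in Complexity and Cryptography*, Springer, 191–232.

Goldreich, O., and L. Levin (1989), "A Hard-Core Predicate for All One-Way Functions," *Proceedings of the 21st STOC*, 25–32.

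Guruswami, V., and M. Sudan (1999), "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes," *IEEE Transactions on Information Theory*, **45**, 1757–1767.

Hu, T. W., and E. Shmaya (2013), "Expressible Inspections," *Theoretical Economics*, **8**, 263–280.

Impagliazzo, R., V. Kabanets and A. Wigderson (2002), "In Search of an Easy Witness: Exponential Time vs. Probabilistic Polynomial Time," *Journal of Computer and System Sciences*, **65**, 672–694.

Kalai, E., and W. Stanford (1988), "Finite Rationality and Interpersonal Complexity in Repeated Games," *Econometrica*, **56**, 397–410.

Kushilevitz, E., and N. Nisan (1997), *Communication Complexity*, Cambridge University Press.

Lehrer, E. (2001), "Any Inspection Is Manipulable," *Econometrica*, **69**, 1333–1347.

Li, J., E. Pyne and R. Tell (2024), "Distinguishing, Predicting, and Certifying: On the Long Reach of Partial Notions of Pseudorandomness," ECCC Report TR24-139.

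Littlestone, N. (1988), "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, **2**, 285–318.

Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association*, **80**, 339.

Olszewski, W., and A. Sandroni (2009), "A Nonmanipulable Test," *Annals of Statistics*, **37**, 1013–1039.

Sandroni, A. (2003), "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, **32**, 151–159.

Shmaya, E. (2008), "Many Inspections Are Manipulable," *Theoretical Economics*, **3**, 367–382.

Sudan, M., L. Trevisan and S. Vadhan (2001), "Pseudorandom Generators without the XOR Lemma," *Journal of Computer and System Sciences*, **62**, 236–266.

Yao, A. (1982), "Theory and Applications of Trapdoor Functions," *Proceedings of the 23rd FOCS*, 80–91.
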